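# On the global convergence of Newton continuation under Hölder continuous derivative

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Newton continuation for $f(x)=x-T(x)=0$. Here $T$ has a $p$-Hölder continuous derivative and maps a bounded open convex subset of a separable Banach space into a compact part of that set. No invertibility of $f'$ is assumed. If the space has type $q$ and $p>2/(2+q)$, then from every starting point outside a meagre set, finitely many continuation steps, each satisfying a Mysovskii-type condition, make the residual as small as we wish. So $p>2/3$ suffices in every separable Banach space, and $p>1/2$ suffices in Hilbert space, where $1/2$ cannot be lowered. In infinite dimension, "outside a meagre set" cannot be replaced by "with probability one". For each $p<1$ there is such a map on a ball of $\ell_2$ whose failing starting points contain a translate of every sufficiently small compact set.

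*Keywords:* Newton's method; Hölder continuous derivative; Global convergence; Homotopy; Sard–Smale theorem

## 1. Introduction

Newton's method

$$x_{n+1}=x_n-f'(x_n)^{-1}f(x_n),\qquad x_0\in D,\tag{1}$$

is the basic tool for the equation

$$f(x)=0,\tag{2}$$

where $f$ is Fréchet differentiable on an open convex subset $D$ of a real Banach space $E$. For integral equations and boundary value problems with a nonlinearity such as $|x|^{1+p}$, the natural smoothness hypothesis is

$$\|f'(x)-f'(y)\|\le K\|x-y\|^p\qquad\forall x,y\in D,\tag{3}$$

with $0<p\le1$. Kantorovich-type theorems under (3) can be found in [1,2]. Huang [3] proved a Mysovskii-type theorem, which we use in the following form. Write $O(x,r)$ for the open ball with center $x$ and radius $r$. Suppose that (3) holds and

$$\begin{gathered}\|f'(x)^{-1}\|\le B\quad\forall x\in D,\qquad \|f'(x_0)^{-1}f(x_0)\|\le\eta,\\ \vartheta=\frac{BK\eta^p}{1+p}<1,\qquad \overline{O\big(x_0,\eta/(1-\vartheta)\big)}\subset D.\end{gathered}\tag{4}$$

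Then (1) converges to a zero in that closed ball, and $\|x_{n+1}-x_n\|\le\eta\,\vartheta^{((1+p)^n-1)/p}$. Huang also showed that the order $1+p$ is optimal.

Such a theorem needs an invertible derivative and a good starting point. The classical way to remove both requirements is to follow, by Newton's method, the zeros of

$$H_a(x,t)=tf(x)+(1-t)(x-a)\tag{5}$$

from $(a,0)$ towards $t=1$ (see [4–6]). Chow, Mallet-Paret and Yorke [5] proved that for $C^2$ maps of $\mathbb R^n$ these zeros form regular curves for almost every $a$. For compact perturbations of the identity in Banach spaces, the Sard–Smale theorem [7] gives the same for all $a$ outside a meagre set. By Bates' version of Sard's theorem [8], a Lipschitz derivative is enough.

These arguments stop at $p=1$, since Sard's theorem for maps $\mathbb R^2\to\mathbb R$ fails for every $p<1$ (see [9,10]). The closest results below $p=1$ are finite-dimensional. Alberti, Bianchini and Crippa [11] showed that for $p\ge1/2$ almost no level set of a map $\mathbb R^{n+1}\to\mathbb R^n$ branches, although it may contain singular points. Bagnara, Boutros, De Lellis and Mayboroda [12] obtained Sard's theorem almost surely for $p>1/3$, for random maps whose derivative has a bounded density. The choice of $a$ in (5) does not randomize the derivative with respect to $x$.

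We work under the following hypothesis of Schauder type.

**(S)** *$E$ is separable, $D$ is bounded, open and convex, and $f=I-T$ satisfies (3), where $T$ maps $D$ into a compact subset of $D$.*

Theorem 1 shows that the continuation succeeds from all $a$ outside a meagre set if $E$ has type $q$ and $p>2/(2+q)$. Together with Theorem 2, it gives two different thresholds in infinite-dimensional Hilbert space.

- The failing starting points always form a meagre set if $p>1/2$, and need not do so if $p<1/2$.
- They always form a Haar null set if $p=1$, and need not do so if $p<1$.

We do not decide the first question at $p=1/2$, nor whether $2/(2+q)$ is optimal for $q<2$. We give no bound on the number of steps.

The proof of Theorem 1 starts from the fact that singular points lie on Hölder graphs over $E$. The difficulty is to exploit this without a Lebesgue measure. We replace that measure by the law of a random walk built from $f$ itself. Shifting the noise of a random process in order to move its endpoint is an idea from Bismut's approach to the Malliavin calculus [13]. Here the coefficients of the walk are evaluated with a delay, which makes the shift accurate enough under (3).

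## 2. Global convergence

A zero $z=(x,t)\in D\times\mathbb R$ of $H_a$ is *regular* if $H_a'(z)$ is onto. A zero $x$ of $f$ is *simple* if $f'(x)$ is invertible.

A *certified step* from a zero $z$ of $H_a$ is defined as follows. Choose a bounded linear functional $\ell$ on $E\times\mathbb R$ and a number $h$ such that

$$\Phi(w)=\big(H_a(w),\ \ell(w-z)-h\big)$$

satisfies (3) and (4), for some constants $K,B$, on some open convex set, with starting point $z$ and $\eta=B|h|$. The step leads to the limit of Newton's method for $\Phi$ from $z$. This is the usual pseudo-arclength step with an exact corrector [6].

We call $a\in D$ *successful* if, for every $t\in(0,1)$, finitely many certified steps lead from $(a,0)$ to a zero $(x,t)$. Under (S) such a zero satisfies $x=tT(x)+(1-t)a$, and so

$$\|f(x)\|\le(1-t)\operatorname{diam}D.$$

Recall that $E$ has *type* $q\in[1,2]$ if $\mathbb E\|\sum\pm u_i\|^q\le C\sum\|u_i\|^q$ for all finite families $u_i\in E$ and independent random signs. Every Banach space has type 1. Hilbert spaces and the spaces $L^r$, $2\le r<\infty$, have type 2. Write $\|X\|_m=(\mathbb E\|X\|^m)^{1/m}$. By Kahane's inequality, type $q$ implies

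$$\Big\|\sum\gamma_iu_i\Big\|_m\le C_m\Big(\sum\|u_i\|^q\Big)^{1/q},\qquad 2\le m<\infty,\tag{6}$$

for independent standard Gaussian variables $\gamma_i$ (see [14]).

**Theorem 1.** *Let (S) hold, let $E$ have type $q$, and let $p>2/(2+q)$. Then for every $a\in D$ outside a meagre set, all zeros of $H_a$ with $0\le t<1$ are regular and $a$ is successful.*

*If all zeros of $f$ are simple, this holds for an open dense set of $a\in D$. From each such $a$, finitely many certified steps lead to a point $(x_0,t)$ such that (1), started at $x_0$, converges to a zero of $f$ with order at least $1+p$.*

We need two lemmas. Note first that under (S) each $T'(x)$ is compact, so $H_a'(z)$ is a Fredholm operator of index 1.

**Lemma 1.** *Under (S), two distinct zeros of $H_a$ are joined by finitely many certified steps if and only if they are joined by a path of regular zeros.*

**Proof.** Consider a certified step, and replace $h$ by $\tau h$, $0\le\tau\le1$. Then (4) still holds with the same $\eta$. The Newton iterates are continuous in $\tau$ and converge uniformly, so their limits form a path of zeros starting at $z$. These zeros are regular because $\Phi'$ is invertible.

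Conversely, let $z_0$ be a regular zero, and choose $\ell$ nonzero on the line $\ker H_a'(z_0)$. On a ball around $z_0$, the map $(H_a,\ell)$ is injective, and its derivative is $p$-Hölder with bounded inverse. For zeros $z,z'$ close enough to $z_0$, the step from $z$ with $h=\ell(z'-z)$ is therefore certified, and it leads to $z'$. Compactness of the path completes the proof. □

The next lemma is the main step.

**Lemma 2.** *Let $Y$ be a Banach space of type $q$, and let $2/(2+q)<p\le1$. Let $Q_0=[0,1]^2$ and let $U\subset Y$ be an open ball. Suppose that $F:Q_0\times U\to Y$ is bounded and Lipschitz, and that*

$$\|F(\zeta,c)-F(\zeta',c)-F(\zeta,c')+F(\zeta',c')\|\le C|\zeta-\zeta'|^p\|c-c'\|.\tag{7}$$

*Suppose that $\phi:Q_0\times U\to\mathbb R$ is $p$-Hölder and that, for some $h_0>0$,*

$$\phi\big(\zeta,c+hF(\zeta,c)\big)=\phi(\zeta,c)+h\tag{8}$$

*whenever $0\le h\le h_0$ and both sides are defined. Let $\mathcal N(c,\delta)$ be the number of dyadic squares of side $\delta$ in $Q_0$ that contain a zero of $\phi(\cdot,c)$. Then*

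$$\inf\big\{\delta^{1+p}\mathcal N(c,\delta):\ c\in U,\ \delta=1,\tfrac12,\tfrac14,\dots\big\}=0.$$

**Proof.** Let $U_0$ be the closed ball concentric with $U$ and of half its radius. Redefine $F$ outside $Q_0\times U_0$ by composing it with the radial retraction of $Y$ onto $U_0$. This retraction is 2-Lipschitz, so the bounds on $F$, including (7), now hold on $Q_0\times Y$. We use (8) only for $c\in U_0$.

Since $p>2/(2+q)\ge1/2$, we can fix an integer $J\ge2$ with

$$J\big(p(2+q)-2\big)>2,\qquad 2-p+p/J<1+p.\tag{9}$$

Put $N=J^2$. For a large integer $n$, set

$$r_j=2^{-nj},\qquad\lambda_j=r_j^{2/q},\qquad J\le j\le N.$$

The sign $\lesssim$ denotes an inequality up to a factor $Cn^C$. Here $C$ may depend on the data, on $J$ and on the order $m$ of a moment, but not on $n$, $\zeta$ or $h$.

*Step 1. The random walk.* For a dyadic square $Q\subset Q_0$, denote its side by $|Q|$, its center by $\zeta_Q$ and its parent by $\widehat Q$. Put

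$$\Delta_{Q_0}(c)=F(\zeta_{Q_0},c),\qquad \Delta_Q(c)=F(\zeta_Q,c)-F(\zeta_{\widehat Q},c)\quad(Q\ne Q_0).$$

Then

$$\|\Delta_Q(c)\|\le C|Q|,\qquad\|\Delta_Q(c)-\Delta_Q(c')\|\le C|Q|^p\|c-c'\|.\tag{10}$$

For $J\le j<N$ and $|Q|\ge r_j$, let $\gamma_{j,Q}$ be independent standard Gaussian variables, and define the delayed index

$$i(j,Q)=\min\{i\ge J:\ r_i|Q|^p\le r_j\}\le j.$$

Let $c_J$ be the center of $U$, and set

$$c_{j+1}=c_j+\lambda_j\sum_{|Q|\ge r_j}\gamma_{j,Q}\,\Delta_Q\big(c_{i(j,Q)}\big),\qquad c=c_N.\tag{11}$$

Each generation of squares has total area 1, so

$$\sum_{|Q|\ge r_j}\big(|Q|^{2/q}\big)^q=nj+1\lesssim1.\tag{12}$$

For $|Q|\ge r_j$ we have $\lambda_j|Q|\le r_j|Q|^{2/q}$. Apply (6) conditionally on the earlier stages, and use (10) and (12). We get $\|c_{j+1}-c_j\|_m\lesssim r_j$, and hence

$$\|c-c_i\|_m\lesssim r_i.\tag{13}$$

*Step 2. Shifting one stage.* Fix $\zeta\in Q_0$, $J\le j<N$ and $0\le h\le\lambda_j$. Let $\mathcal C$ be a nested chain of dyadic squares containing $\zeta$, with one square of each side from $1$ down to $r_j$. Add $h/\lambda_j$ to $\gamma_{j,Q}$ for each $Q\in\mathcal C$, and leave all other variables unchanged. Denote the resulting walk by $c_k^h$ and its endpoint by $c^h$. We claim that

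$$\|c^h-c-hF(\zeta,c)\|_m\lesssim\lambda_jr_j.\tag{14}$$

Put $d_k=c_k^h-c_k$. Then $d_k=0$ for $k\le j$, and

$$d_{j+1}=h\sum_{Q\in\mathcal C}\Delta_Q\big(c_{i(j,Q)}\big).$$

In particular, $\|d_{j+1}\|\le C\lambda_j$. By (10), (13) and the definition of $i(j,Q)$,

$$\big\|\Delta_Q(c_{i(j,Q)})-\Delta_Q(c)\big\|_m\lesssim|Q|^pr_{i(j,Q)}\le r_j.$$

The sum $\sum_{Q\in\mathcal C}\Delta_Q(c)$ telescopes, and it differs from $F(\zeta,c)$ by at most $Cr_j$. Therefore

$$\|d_{j+1}-hF(\zeta,c)\|_m\lesssim\lambda_jr_j.\tag{15}$$

For $j<k<N$ we have

$$d_{k+1}-d_k=\lambda_k\sum_{|Q|\ge r_k}\gamma_{k,Q}\Big[\Delta_Q\big(c^h_{i(k,Q)}\big)-\Delta_Q\big(c_{i(k,Q)}\big)\Big].$$

A term of this sum vanishes unless $i(k,Q)>j$, and in that case $r_k<r_j|Q|^p$. This is the purpose of the delay. Since also $r_k\le|Q|$ and $p>1/2$, the remaining terms satisfy

$$\lambda_k|Q|^p=r_k\,r_k^{2/q-1}|Q|^p\le r_j|Q|^{2/q}|Q|^{2p-1}\le r_j|Q|^{2/q}.$$

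The vectors in brackets depend only on the stages before $k$. So (6), (10) and (12) give

$$\|d_{k+1}-d_k\|_m\lesssim r_j\sum_{i\le k}\|d_i\|_m.$$

The number of stages does not depend on $n$. By induction, $\|d_k\|_m\lesssim\lambda_j$ for all $k$, and then $\|d_N-d_{j+1}\|_m\lesssim\lambda_jr_j$. With (15), this proves (14).

*Step 3. The probability that $\phi$ is small.* Keep $\zeta$ fixed, and define the events

$$A_j=\{c\in U,\ |\phi(\zeta,c)|\le\lambda_j\},\qquad J\le j\le N.$$

Fix $j<N$. Consider the shifts $h_k=4k\lambda_{j+1}$ for $0\le k<M$, where

$$M=\big\lfloor\lambda_j/(4n^2\lambda_{j+1})\big\rfloor\le4^n.$$

Let $C_\phi>0$ be a Hölder constant of $\phi$. Let $\mathcal G$ be the event that

$$c\in U_0,\qquad\sum_{Q\in\mathcal C}\gamma_{j,Q}\le n^2,\qquad C_\phi\|c^{h_k}-c-h_kF(\zeta,c)\|^p<\lambda_{j+1}\quad\forall k<M.$$

By the first inequality in (9), $\lambda_jr_j\lambda_{j+1}^{-1/p}=2^{-\beta n}$ with $\beta>0$ independent of $n$. The Gaussian sum has variance at most $nN$, so it exceeds $n^2$ with probability at most $\exp(-n^3/(2N))$. Applying Markov's inequality to (13) and (14), with $m$ fixed and large enough, we get $\mathbb P(\mathcal G)\ge1-\lambda_N$ for large $n$.

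For large $n$, on $\mathcal G$ both $c+h_kF(\zeta,c)$ and $c^{h_k}$ lie in $U$. On $A_{j+1}\cap\mathcal G$, (8) therefore gives

$$|\phi(\zeta,c^{h_k})-h_k|<2\lambda_{j+1}.$$

Regard the events as subsets of the finite-dimensional space of all the $\gamma$'s. The last inequality shows that the $M$ shifted copies of $A_{j+1}\cap\mathcal G$ are pairwise disjoint and lie in $A_j$.

A shift with $\theta=h_k/\lambda_j\le n^{-2}$ multiplies the Gaussian density by

$$\exp\Big(-\theta\sum_{Q\in\mathcal C}\gamma_{j,Q}-\tfrac12\theta^2(nj+1)\Big),$$

which is at least $e^{-2}$ on $\mathcal G$. Hence $Me^{-2}\,\mathbb P(A_{j+1}\cap\mathcal G)\le\mathbb P(A_j)$, and

$$\mathbb P(A_{j+1})\le Cn^2\frac{\lambda_{j+1}}{\lambda_j}\,\mathbb P(A_j)+\lambda_N.$$

Starting from $\mathbb P(A_J)\le1$, we obtain, uniformly in $\zeta$,

$$\mathbb P(A_N)\lesssim\lambda_N/\lambda_J=\lambda_N^{1-1/J}.\tag{16}$$

*Step 4. Counting squares.* Let $\delta$ be the largest dyadic number with $C_\phi\delta^p\le\lambda_N$. If $c\in U$ and a square of side $\delta$ contains a zero of $\phi(\cdot,c)$, then $A_N$ occurs for the center of that square. By (16),

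$$\mathbb E\big[\mathcal N(c,\delta);\,c\in U\big]\lesssim\delta^{-2+p-p/J}.$$

Since $\mathbb P(c\in U)\ge1/2$, the same bound holds for $\mathcal N(c,\delta)$ at some point $c\in U$. Now let $n\to\infty$ and use the second inequality in (9). □

**Proof of Theorem 1.** Put $s=t/(1-t)$ and

$$G(x,s)=x+sf(x),\qquad x\in D,\ s>0.$$

Then $H_a=(1-t)(G-a)$, and the zero $(a,0)$ is always regular. We first prove that the critical values of $G$ form a meagre set.

If $(x,s)$ is critical and $f(x)=0$, then $f'(x)\ne0$. So the critical value $G(x,s)=x$ lies in the boundary of $f^{-1}(0)$, which is nowhere dense. From now on we consider critical points with $f(x)\ne0$.

*Step 1. The critical points lie on countably many Hölder graphs.* Let $(x_0,s_0)$ be critical. Then $\nu_0=1+1/s_0$ is an eigenvalue of the compact operator $T'(x_0)$. In the half-plane $\operatorname{Re}\nu>1$, choose a closed disc with rational center and radius that has $\nu_0$ in its interior and contains no other point of the spectrum of the complexified operator.

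On some ball containing $x_0$, taken from a fixed countable base, the resolvents of $T'(x)$ are uniformly bounded on the boundary circle. The associated Riesz projection $P(x)$ is then $p$-Hölder in norm and has constant finite rank $d$. Since $|\operatorname{tr}A|\le\|A\|\operatorname{rank}A$, the function

$$\nu(x)=d^{-1}\operatorname{Re}\operatorname{tr}\big(T'(x)P(x)\big)$$

is $p$-Hölder. It is the real part of the mean of the eigenvalues in the disc. So $\nu(x_0)=\nu_0$, and $\nu-1$ is bounded away from zero. Thus $\sigma=1/(\nu-1)$ is $p$-Hölder and $s_0=\sigma(x_0)$. Only countably many functions $\sigma$ arise in this way.

*Step 2. Local coordinates.* Fix $\sigma$ and $k\ge1$. Let $Z$ be the set of critical points with $f(x)\neq0$ and $s=\sigma(x)$ at which the range of $G'$ has codimension $k$. By separability, it suffices to show that each $z_0=(x_0,s_0)\in Z$ has a neighbourhood in $Z$ with nowhere dense image.

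Write $E=Y\oplus V$, where $Y$ is the range of $G'(z_0)$, and let $\pi$ be the projection onto $Y$. The kernel of $G'(z_0)$ has dimension $k+1$. It does not contain $(0,1)$, since $f(x_0)\ne0$. So there is a bounded linear map $L:E\to\mathbb R^{k+1}$ such that $(x,s)\mapsto Lx$ is injective on this kernel. By the inverse function theorem,

$$(x,s)\mapsto(\zeta,c)=\big(Lx,\ \pi G(x,s)\big)$$

has a local inverse $(X,S)$ with bounded $p$-Hölder derivative. We restrict it to $Q_0\times U$, where $Q_0$ is a small closed cube around $Lx_0$ and $U$ is a small open ball around $\pi G(z_0)$. After rescaling $\zeta$, we may take $Q_0$ to be the unit cube. In these coordinates

$$G(X,S)=c+v(\zeta,c),\qquad v(\zeta,c)\in V.$$

Put $\phi=S-\sigma(X)$ and $F=\pi f(X)$. The points of $Z$ in this chart belong to

$$\Sigma=\{(\zeta,c):\ \partial_\zeta v=0,\ \phi=0\}.$$

The image of $\Sigma$ is relatively closed in $U+V$, because $Q_0$ is compact. So we only have to show that it has no interior point.

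*Step 3. The image has no interior point.* Suppose that it contains $U'+W$, where $U'\subset U$ and $W\subset V$ are open balls. If a cube of side $\delta$ contains a zero of $\partial_\zeta v(\cdot,c)$, its image under $v(\cdot,c)$ has diameter at most $C\delta^{1+p}$. Comparing volumes in $V$, we find $b>0$ such that, for all $c\in U'$ and all dyadic $\delta$,

$$\text{at least }b\,\delta^{-k(1+p)}\text{ dyadic cubes of side }\delta\text{ meet }\{\zeta:(\zeta,c)\in\Sigma\}.\tag{17}$$

If $k\ge2$, this is impossible, because there are only $\delta^{-k-1}$ cubes and $kp>1$.

Let $k=1$. The map $F$ has a bounded $p$-Hölder derivative, so it is Lipschitz and satisfies (7). The function $\phi$ is $p$-Hölder. Replacing $(x,s)$ by $(x,s+h)$ leaves $\zeta$ unchanged and replaces $c$ by $c+hF(\zeta,c)$. For small $h$ this gives (8). Lemma 2, applied on $U'$, now contradicts (17). Hence the critical values of $G$ form a meagre set.

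*Step 4. Convergence.* Let $a\in D$ not be a critical value of $G$. The zeros of $H_a$ with $0\le t<1$ form a one-dimensional $C^1$ manifold whose only boundary point is $(a,0)$. The component of this point is therefore not compact. On the other hand, the zeros with $0\le t\le1$ form a compact set, by (S) and the equation $x=tT(x)+(1-t)a$. So $t$ takes every value in $[0,1)$ on this component, and $a$ is successful by Lemma 1.

Suppose finally that all zeros of $f$ are simple. As $t\to1$ along the component, $x$ accumulates at a zero of $f$. On a ball around that zero $f'(x)^{-1}$ is bounded, so (4) holds there for every $x_0$ close enough to it.

It remains to prove openness. Let $a_n\to a\in D$, and suppose that each $H_{a_n}$ has a nonregular zero with $0\le t<1$. By compactness, $H_a$ has a nonregular zero with $0\le t\le1$. The value $t=1$ is excluded because the zeros of $f$ are simple. So the meagre set of critical values is closed in $D$, and its complement is open and dense. □

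**Corollary 1.** *Under (S), the conclusions of Theorem 1 hold for $p>2/3$ in every separable Banach space. They hold for $p>1/2$ in separable Hilbert spaces and in $L^r(0,1)$, $2\le r<\infty$.*

A set is *Haar null* if it lies in a Borel set all of whose translates are null for some Borel probability measure. Countable unions of such sets are Haar null [15].

If $p=1$, the exceptional set in Theorem 1 is also Haar null. Indeed, the coordinates of Step 2 exist at every critical point if we allow $L$ to depend on $s$. By Bates' theorem [8], the critical values of the $C^{1,1}$ map $v(\cdot,c)$ from $\mathbb R^{k+1}$ to $V\cong\mathbb R^k$ form a null set. So the critical values from each chart meet every translate of $V$ in a Lebesgue null set. We show next that this conclusion fails for every $p<1$.

## 3. Optimality and an application

**Theorem 2.** *In each of the following cases there is a map $f=I-T$ satisfying (S) on a ball of $E$, with the stated property. The range of $T$ lies in a line, and $f$ has exactly one zero, which is simple.*

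(a) *$0<p<1/2$, and $E$ is separable with $\dim E\ge2$. The set of unsuccessful starting points has nonempty interior.*

(b) *$0<p<1$ and $E=\ell_2$. For some $\varepsilon>0$, every compact subset of $O(0,\varepsilon)$ has a translate consisting of unsuccessful starting points.*

The construction uses Whitney's example [9] in Norton's form [10]. Part (a) is related to Buczolich's functions with many tangent planes [16]. Sets containing translates of all compact sets were used by Matoušková and Stegall [17].

**Proof.** Write $\|u\|_{1,p}$ for the sum of $\sup|u|$, $\sup\|u'\|$ and the $p$-Hölder constant of $u'$. We use Whitney's extension theorem in the following form [18, Ch. VI]. Suppose that numbers $u(\zeta)$ and vectors $u'(\zeta)$, bounded by $C$, are given on a closed subset of $\mathbb R^2$, and that

$$|u'(\zeta')-u'(\zeta)|\le C|\zeta'-\zeta|^p,\qquad|u(\zeta')-u(\zeta)-u'(\zeta)\cdot(\zeta'-\zeta)|\le C|\zeta'-\zeta|^{1+p}.\tag{18}$$

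Then they are the values and gradients of a function on $\mathbb R^2$ with $\|u\|_{1,p}\le C'$, where $C'$ depends only on $C$ and $p$.

*Step 1. An arc.* Write points of the plane as $\zeta=(\rho,\alpha)$. For each $1<d<2$ there is a von Koch arc $\Gamma:[0,1]\to[3,4]\times[0,1/2]$ from $(3,0)$ to $(4,0)$ with

$$C_\Gamma^{-1}|\tau-\tau'|^{1/d}\le|\Gamma(\tau)-\Gamma(\tau')|\le C_\Gamma|\tau-\tau'|^{1/d}\tag{19}$$

(see [19]). The value of $d$ is chosen in Steps 3 and 4. Denote the second coordinate of $\Gamma(\tau)$ by $\alpha(\tau)$, and put $\Gamma(\tau)=(3+\tau,0)$ for $\tau\notin[0,1]$. By (19) and the position of the two added rays,

$$|\Gamma(\tau_+)-\Gamma(\tau)|\le C_1|\Gamma(\tau_+)-\Gamma(\tau_-)|\qquad(\tau_-\le\tau\le\tau_+).\tag{20}$$

Let $\Delta$ be the regularized distance to $\Gamma(\mathbb R)$ [18, Ch. VI]. It is comparable to the distance and smooth off the curve, with $|\Delta'|\le C$ and $|\Delta''|\le C/\Delta$. Put $w=\Delta^{1+p}$ above the curve, $w=-\Delta^{1+p}$ below it, and $w=0$ on it. Then $|w'|\le C\Delta^p$ and $|w''|\le C\Delta^{p-1}$ off the curve. So $w'$ is $p$-Hölder in the plane and vanishes on the curve.

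*Step 2. The operator.* Write $E=\mathbb R\oplus\mathbb R\oplus Y$ and $x=(\xi,\rho,y)$. Let $D$ be a ball around $0$ containing all points with $|\xi|,|\rho|,\|y\|\le10$. Choose $R$ with $|\xi|\le R$ on $D$, and put $\Pi=[1,6]\times[-R-1,R+1]$.

Fix a smooth function $\chi$ with values in $[0,1]$, compactly supported in $(1,6)$ and equal to 1 on $[2,5]$. Fix a smooth odd function $\kappa$ with $0\le\kappa'\le1$, equal to the identity on $[-8,8]$ and constant on $[9,\infty)$.

Let $u(\zeta,e)$ be a function on $\mathbb R^2\times Y$ with

$$\|u\|_{1,p}<\infty,\qquad\|u(\cdot,e)\|_{1,p}\le C_0\quad\forall e\in Y.\tag{21}$$

Put $v=Mw+u$, where $M$ is a large constant fixed below. Then choose $0<\varepsilon<1$ such that $|\varepsilon v|\le1/2$ and $|\varepsilon\partial_\alpha v|\le1/2$ on $\Pi\times Y$. Both $M$ and $\varepsilon$ depend on $u$ only through $C_0$.

For $x\in D$ with $1<\rho<6$, the equation

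$$\xi=(7-\rho)\alpha+\varepsilon v(\rho,\alpha,y/\rho)$$

has a unique solution with $|\alpha|<R+1$, since its right side has $\alpha$-derivative at least $1/2$ and passes from below $-R$ to above $R$. This solution has a bounded $p$-Hölder derivative as a function of $x$. Put

$$\Theta=7\alpha+\varepsilon v=\xi+\rho\alpha,\qquad T(x)=\big(\chi(\rho)\kappa(\Theta),0,0\big),$$

and set $T=0$ for the other values of $\rho$. Then (S) holds. The only fixed point of $T$ is $0$, and $T$ vanishes near it.

Consider a starting point

$$a=(\varepsilon\nu,m,y_a),\qquad m=7+\varepsilon\mu,\qquad|\mu|,|\nu|\le1,\quad\|y_a\|\le10,$$

and put

$$\psi(\zeta)=u(\zeta,y_a/m)-\mu\alpha-\nu.$$

We claim that *$a$ is unsuccessful if $\psi$ and $\psi'$ both vanish at a point $\zeta_*=\Gamma(\tau_*)$ with $0\le\tau_*\le1$.*

The last two components of $H_a$ vanish on the plane $\rho=(1-t)m$, $y=(1-t)y_a$. Consider the part of this plane where $2\le\rho\le5$. There $y/\rho=y_a/m$, and $\zeta=(\rho,\alpha)$ is a system of $C^1$ coordinates. The first component of $H_a$ equals

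$$\varepsilon(1-t)(Mw+\psi)+t\big(\Theta-\kappa(\Theta)\big).\tag{22}$$

For $|\alpha|\le1$ the second term vanishes. For $|\alpha|\ge1$ and $M$ large, the first term has the sign of $\alpha$, and the second has that sign or vanishes. So the zeros with $2\le\rho\le5$ are given by $Mw+\psi=0$, $|\alpha|<1$. The point $\zeta_*$ gives a zero which is not regular, because (22) has zero gradient there.

By Lemma 1, it remains to show that every path in $\{Mw+\psi=0\}\cap\Pi$ from $\rho=5$ to $\rho=2$ passes through $\zeta_*$. Fix $\beta>0$ with $\beta(2C_1+1)<1$ and $\beta\operatorname{diam}\Pi<1$. Put $\Gamma_-=\Gamma((-\infty,\tau_*])$ and $\Gamma_+=\Gamma([\tau_*,\infty))$, and define the open sets

$$U_\pm=\{\zeta:\ \operatorname{dist}(\zeta,\Gamma_\pm)<\beta|\zeta-\zeta_*|\}.$$

They are disjoint, since a common point would give $1-\beta\le2C_1\beta$ by (20).

We have $|\psi(\zeta)|\le C_0|\zeta-\zeta_*|^{1+p}$. So for $M$ large, every zero of $Mw+\psi$ other than $\zeta_*$ lies in $U_-\cup U_+$. The points of $\Pi$ with $\rho=2$ are outside $U_+$, and those with $\rho=5$ are outside $U_-$. By connectedness the path contains $\zeta_*$, which proves the claim.

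*Step 3. Proof of* (a). Here $u$ does not depend on $e$. For a large integer $k$ put

$$L=k^{1/p},\qquad l=\lceil kL\rceil,\qquad N=2k(2l+1),\qquad d=\log N/\log L.$$

As $k\to\infty$, we have $d\to1+2p$. So we can fix $k$ with $1<d<2$. Put $\omega_j=2C_\Gamma L(kL)^{-j}$.

Label the pairs of integers $(b,b')$ with $0\le b<k$ and $|b'|\le l$ by the even numbers $0,2,\dots,N-2$. To a sequence of pairs $(b_j,b_j')_{j\ge1}$ with labels $n_j$ associate

$$\tau=\sum n_jN^{-j},\qquad\mu=\sum b_jk^{-j},$$

and let $\tau_j,\mu_j$ be the partial sums. At the point $\Gamma(\tau)$ prescribe

$$u=\sum_{j\ge1}\Big[b_j'\omega_j+\mu_j\big(\alpha(\tau_j)-\alpha(\tau_{j-1})\big)\Big],\qquad u'=(0,\mu).$$

By (19), $|\alpha(\tau_j)-\alpha(\tau_{j-1})|\le C_\Gamma L^{1-j}$.

Suppose that two sequences first differ at the index $j$. Their values of $\tau$ differ by at least $N^{-j}$, so the two points are at least $C_\Gamma^{-1}L^{-j}$ apart. Their values of $\mu$ differ by at most $k^{1-j}=kL^{-jp}$. Now expand $u-\mu\alpha$ at both points, with $\mu$ taken from the first sequence. The terms before the index $j$ agree, and both tails are $O((kL)^{-j})=O(L^{-j(1+p)})$. Thus (18) holds on the compact set of these points, and $u$ extends to the plane.

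Let $\mu\in[0,1]$ and $|\nu|\le1$ be given. Take for $b_j$ the digits of $\mu$ in base $k$. Whatever the $b'_j$ are,

$$u(\Gamma(\tau))-\mu\alpha(\tau)=\sum_{j\ge1}(b_j'\omega_j+\theta_j),\qquad\theta_j=(\mu_j-\mu)\big(\alpha(\tau_j)-\alpha(\tau_{j-1})\big),$$

and $|\theta_j|\le\omega_j/2$. Put $R_0=\nu$. Successively let $b'_j$ be an integer nearest to $R_{j-1}/\omega_j$, and put $R_j=R_{j-1}-b_j'\omega_j-\theta_j$. By induction, $|b_j'|\le l$ and $|R_j|\le\omega_j$. So the series has sum $\nu$, and $\psi$ and $\psi'$ vanish at $\Gamma(\tau)$. By Step 2, all starting points with $0<\mu<1$, $|\nu|<1$ and $\|y_a\|<10$ are unsuccessful.

*Step 4. Proof of* (b). The idea is to read $\mu$ from the direction $e=y_a/m$. Take $d=1+p$. By (18) and (19), there is a function $g_0$ with $\|g_0\|_{1,p}<\infty$ such that

$$g_0(\Gamma(\tau))=2\tau-1,\qquad g_0'(\Gamma(\tau))=0\qquad(0\le\tau\le1).$$

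For $j\ge1$, let $\alpha_j(\tau)$ be the piecewise linear interpolant of $\alpha(\tau)$ on a uniform mesh of width comparable to $2^{-j(1+p)}$. Then $|\alpha-\alpha_j|\le C2^{-j}$, and $\alpha_j$ has Lipschitz constant at most $C2^{jp}$. On $\Gamma([0,1])$ prescribe the values $\alpha-\alpha_j$ and the gradient $(0,1)$. Whitney's theorem, applied after dilating both arguments and values by $2^j$, gives an extension $g_j$ with

$$|g_j|\le C2^{-j},\qquad|g_j'|\le C,\qquad|g_j'(\zeta)-g_j'(\zeta')|\le C2^{jp}|\zeta-\zeta'|^p.\tag{23}$$

Choose a smooth function $\chi_1$, compactly supported in $(1/20,2)$, with $\chi_1(\theta)=1/\theta$ on $[1/10,1]$. Choose a smooth function $\chi_2$ equal to 1 on $[0,80^{-2}]$ and to 0 on $[40^{-2},\infty)$. For $z\in\ell_2$ put

$$\Lambda(z)=\sum_n\chi_1(z_n)\,\chi_2\Big(\sum_{i>n}z_i^2\Big).$$

The supports of different terms are at least $1/40$ apart. So $\Lambda$ is smooth, with bounded first and second derivatives. If $z_n\in[1/10,1]$ and $\sum_{i>n}z_i^2\le80^{-2}$, then $\Lambda(z)=1/z_n$.

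Take the decomposition of $E$ in Step 2 to be orthogonal. Write $Y$ as an orthogonal sum of countably many copies of $\ell_2$, so that $e=(e^1,e^2,\dots)$. Put $\mu_0=0$ and, for $j\ge1$,

$$\mu_j(e)=\frac{\Lambda(je^j)-7}{\varepsilon},\qquad D_j(e)=2^{-j}\kappa\big(2^j(\mu_j(e)-\mu_{j-1}(e))\big).$$

Define

$$u(\zeta,e)=A\,g_0(\zeta)+\sum_{j\ge1}D_j(e)\,g_j(\zeta).$$

Since $|D_j|\le9\cdot2^{-j}$, we can fix $A>2+\sup\sum|D_jg_j|$, and then $C_0$ in (21), independently of $\varepsilon$. So the choice of $\varepsilon$ in Step 2 is not circular.

With constants that now depend on $\varepsilon$, we have $\|D_j'\|\le Cj$ and $\|D_j''\|\le Cj^22^j$. Combining these bounds with (23), and interpolating between supremum and Lipschitz bounds, gives

$$\|D_jg_j\|_{1,p}\le Cj^22^{-j(1-p)}.$$

This is summable because $p<1$. Hence (21) holds.

Let $\mathcal K\subset O(0,\varepsilon)$ be compact. For each $j$ choose $n_j$ so large that

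$$j\Big(\sum_{i\ge n_j}(y_i^j)^2\Big)^{1/2}\le\frac{\varepsilon2^{-j}}{20}\qquad\forall(\xi,\rho,y)\in\mathcal K.$$

Let $y_0^j$ be $1/j$ times the $n_j$-th unit vector of $\ell_2$, and put $a_0=(0,7,y_0)$. Every $a\in a_0+\mathcal K$ has the form considered in Step 2.

For $e=y_a/m$, the $n_j$-th coordinate of $je^j$ is $(1+\theta)/m$ with $|\theta|\le\varepsilon2^{-j}/20$. The later coordinates have norm less than $1/80$. Therefore $\Lambda(je^j)=m/(1+\theta)$, and

$$|\mu_j(e)-\mu|\le2^{-j}\qquad\forall j\ge0.$$

It follows that $D_j(e)=\mu_j(e)-\mu_{j-1}(e)$ for all $j$, and so $\sum D_j(e)=\mu$. Thus $\psi'=0$ on all of $\Gamma([0,1])$. By the choice of $A$, $\psi$ has opposite signs at the two ends of the arc, so it vanishes at some point of the arc. By Step 2, $a$ is unsuccessful. □

**Corollary 2.** *Let $0<p<1$. For the map of Theorem 2(b), the set of unsuccessful starting points is not Haar null, although it is nowhere dense if $p>1/2$. Moreover, for every Borel probability measure on $\ell_2$ and every $\delta>0$, there is a map satisfying (S) on a ball, with a single simple zero, for which a random starting point lies in the ball and is unsuccessful with probability at least $1-\delta$.*

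**Proof.** Every Borel probability measure on $\ell_2$ gives positive mass to some compact set of diameter less than $\varepsilon$. With Theorems 1 and 2, this proves the first assertion.

For the second, take a compact set $\mathcal K$ of mass at least $1-\delta$, and $\lambda>0$ with $\mathcal K/\lambda\subset O(0,\varepsilon)$. Choose $a_0$ so that all points of $a_0+\mathcal K/\lambda$ are unsuccessful for $f$. Then all points of $\mathcal K$ are unsuccessful for $x\mapsto\lambda f(a_0+x/\lambda)$ on $\lambda(D-a_0)$. □

Finally, we apply Theorem 1 to the boundary value problem

$$x''+b(\tau)|x|^{1+p}=0,\qquad x(0)=x(1)=0,\tag{24}$$

where $b$ is continuous and positive on $[0,1]$. For $b\equiv1$ this is the model problem of [3]. We look for a positive solution, without discretizing.

Let $E=L^2(0,1)$. Let $A(x)$ be the solution $y$ of $-y''=b|x|^{1+p}$, $y(0)=y(1)=0$, and put

$$\ell(x)=\int_0^1x\,d\tau,\qquad D=\{x:\ \|x\|<3,\ \ell(x)>1/2\},\qquad T(x)=\frac{A(x)}{\ell(A(x))}.$$

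The Green function is bounded. So $A$ is Fréchet differentiable, and

$$\|A'(x)h-A'(y)h\|\le C\int_0^1|x-y|^p|h|\,d\tau\le C\|x-y\|^p\|h\|.$$

For $x\in D$, the Cauchy–Schwarz inequality gives $\int_{1/400}^{399/400}|x|\,d\tau>1/4$. Hence

$$\ell(A(x))=\frac12\int_0^1\tau(1-\tau)\,b\,|x|^{1+p}\,d\tau$$

is bounded below on $D$ by a positive constant, and $f=I-T$ satisfies (3).

Each $T(x)$ is concave and nonnegative, with integral 1. The functions with these three properties are bounded by 2 and form a compact subset of $D$. Thus (S) holds. If $x=T(x)$, then $\ell(A(x))^{-1/p}x$ is a positive solution of (24).

By Corollary 1, for $1/2<p\le1$ every starting function in $D$ outside a meagre set is successful. The continuation gives functions with $\|x-T(x)\|\le6(1-t)$. They lie in a compact set, and each of their limit points as $t\to1$ is a positive multiple of a positive solution of (24).

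In [3] the problem is discretized, and the bound on $f'(x)^{-1}$ is verified by computer on a box around a computed approximation. Here neither such a bound nor an approximate solution is needed. On the other hand, the numerical example of [3] has $p=1/2$, which is the borderline case not covered by Theorem 1.

## References

[1] J. Rokne, Newton's method under mild differentiability conditions with error analysis, Numer. Math. 18 (1972) 401–412.

[2] F. Cianciaruso, E. De Pascale, Newton–Kantorovich approximations when the derivative is Hölderian: old and new results, Numer. Funct. Anal. Optim. 24 (2003) 713–723.

[3] Z. Huang, On Newton's method under Hölder continuous derivative, J. Math. Anal. Appl. 270 (2002) 332–339.

[4] S. Smale, A convergent process of price adjustment and global Newton methods, J. Math. Econom. 3 (1976) 107–120.

[5] S.-N. Chow, J. Mallet-Paret, J.A. Yorke, Finding zeroes of maps: homotopy methods that are constructive with probability one, Math. Comp. 32 (1978) 887–899.

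[6] E.L. Allgower, K. Georg, Numerical Continuation Methods, Springer, Berlin, 1990.

[7] S. Smale, An infinite dimensional version of Sard's theorem, Amer. J. Math. 87 (1965) 861–866.

[8] S.M. Bates, Toward a precise smoothness hypothesis in Sard's theorem, Proc. Amer. Math. Soc. 117 (1993) 279–283.

[9] H. Whitney, A function not constant on a connected set of critical points, Duke Math. J. 1 (1935) 514–517.

[10] A. Norton, Functions not constant on fractal quasi-arcs of critical points, Proc. Amer. Math. Soc. 106 (1989) 397–405.

[11] G. Alberti, S. Bianchini, G. Crippa, Structure of level sets and Sard-type properties of Lipschitz maps, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) 12 (2013) 863–902.

[12] M. Bagnara, D.W. Boutros, C. De Lellis, S. Mayboroda, Regularity thresholds for anomalous dissipation and related phenomena in passive scalars, arXiv:2603.11466, 2026.

[13] J.-M. Bismut, Martingales, the Malliavin calculus and hypoellipticity under general Hörmander's conditions, Z. Wahrsch. Verw. Gebiete 56 (1981) 469–505.

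[14] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, Berlin, 1991.

[15] J.P.R. Christensen, On sets of Haar measure zero in abelian Polish groups, Israel J. Math. 13 (1972) 255–260.

[16] Z. Buczolich, Functions of two variables with large tangent plane sets, J. Math. Anal. Appl. 220 (1998) 562–570.

[17] E. Matoušková, C. Stegall, A characterization of reflexive Banach spaces, Proc. Amer. Math. Soc. 124 (1996) 1083–1090.

[18] E.M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton Univ. Press, Princeton, 1970.

[19] P. Assouad, Plongements lipschitziens dans $\mathbb R^n$, Bull. Soc. Math. France 111 (1983) 429–448.
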